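# When One Agent Is Enough: Exact Regions for Remote Empirical Coordination of Generic Targets at Low Noise or Low Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network in which $L$ agents observe an action $X$ through independent copies of a finite, strictly positive channel and help a second node to produce a coordinated action $Y$. We prove converses that are exact at finite rates and hold for all $L$ at once. For every target in an explicit open set of full measure, the coordination capacity region is $\sum_l R_l\ge I(\hat X;Y)$, provided that $\epsilon^2\le c\,w_0$. Here $\epsilon$ is the agents' maximal error probability, $w_0$ is the smallest transition probability, and $c>0$ depends only on the source and the target. The same region holds for any invertible channel when the target is sufficiently close to independence in a generic direction. Under a low-noise condition of the same form, we solve the discrete CEO problem with Hamming distortion at all distortions above any fixed positive level. For a uniform binary source and binary symmetric observations the ranges are explicit: they include all sum rates up to $1/6$ bit at every noise level, and up to $0.91$ bit at crossover probability $0.01$. Genericity cannot be dropped. For crossover probabilities below $(2-\sqrt2)/4$ and every $k$, we find the exact sum rate of targets whose optimal number of agents is $k$.

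## I. Introduction

Networks of inexpensive sensors are often so dense that many devices measure the same phenomenon. The designer must then decide whether to spend the communication budget on a detailed report from one device or on coarse reports from many. Independent measurements allow the noise to be averaged out, but separate encoders cannot agree on what to report.

With one device this is the *remote source coding problem* [1]. With many it is the *CEO problem* of Berger, Zhang and Viswanathan [2]. The quadratic Gaussian version is solved [3], [4], and there it always pays to divide the rate among more identical agents. For finite alphabets, [2] treats the error exponent as the sum rate tends to infinity (see also [5]). At finite rates, exact answers are known for lossless reproduction [6], for an erasure model [7] and for logarithmic loss [8]. For Hamming distortion and many agents we are aware only of bounds, even in the binary symmetric case [9]. Chen, Sun and Xu recently solved a broad class of two-terminal problems at low distortions [10] and found a binary regime in which one of the two encoders suffices at a time [11]. In their setting the decoder reproduces the two observations.

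*Empirical coordination* [12] prescribes the whole joint type of the actions, and *imperfect* empirical coordination [13] prescribes it up to a fidelity $\Delta$. Mylonakis, Stavrou and Skoglund [14] combined these notions with a remote source. They showed that one agent of rate $I(\hat X;Y)$ suffices when $X-\hat X-Y$. They gave no outer bound, but suggested that with finitely many agents it is optimal to use only one. Agents can always take turns, so the substantive question concerns the sum rate: can many agents together spend less than $I(\hat X;Y)$?

In this work, we show that they cannot for generic targets, when either the noise is small (in the sense $\epsilon^2\le cw_0$) or the channel is invertible and the target is weak. In these regimes the gain from any number of further observations is exactly zero, and we obtain the entire capacity region. Section III gives these results, together with explicit ranges for the binary symmetric model. Section IV lets $L\to\infty$ and exhibits non-generic targets that need exactly $k$ agents. Section V treats imperfect coordination and the CEO problem in the corresponding regimes. We do not solve the discrete CEO problem at all rates, and we do not claim that our thresholds are sharp.

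Our starting point is the sum-rate bound of [2], [7], which involves an optimization over arbitrarily many test channels. To evaluate it, we compare the network with one in which all agents share a single observation. We control the difference by a Pinsker-type inequality that is linear in the divergence. This is a stability result in the spirit of the Friedgut–Kalai–Naor theorem [15], [16], and it uses a four-point test of the kind found in direct sum testing [17]. The binary results also use additive divergences to compare experiments, as in [2], [18].

## II. General Definitions

The finite alphabet of $X$ and $\hat X$ is $\mathbb X$, and that of $Y$ is $\mathbb Y$. Both have at least two letters. Logarithms are natural. The source PMF $p_0$ and the observation channel $W=p_{\hat X|X}$ are **strictly positive throughout**, and
$$\epsilon\triangleq\max_x\,(1-W(x|x)),\qquad w_0\triangleq\min_{x,\hat x}W(\hat x|x).$$
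A *target* is a channel $T=p_{Y|X}$. A *test channel* $V=p_{Y|\hat X}$ produces the target $T=WV$. The oscillation $\operatorname{osc}$ of a function is its maximum minus its minimum.

**Definition 1 (Coordination code).** The tuples $(X_i,\hat X_{1,i},\dots,\hat X_{L,i})$, $i\le n$, are i.i.d. with PMF $p_0(x)\prod_lW(\hat x_l|x)$. Agent $l$ maps $\hat X_l^n$ to a message $M_l$ with at most $e^{nR_l}$ values, and the decoder maps $(M_1,\dots,M_L)$ to $Y^n$. The joint type of $(X^n,Y^n)$ is $P_{X^n,Y^n}$. Its expectation is the *mean type* of the code.

**Definition 2 (Sidon condition).** A quadruple $(y_1,y_2,y_3,y_4)$ is *nontrivial* if the multisets $\{y_1,y_2\}$ and $\{y_3,y_4\}$ differ. For a function $a(x,y)$ put
$$\square a(x)\triangleq a(x,y_1)+a(x,y_2)-a(x,y_3)-a(x,y_4).$$
The function is *Sidon* if $\square a$ is nonconstant for every nontrivial quadruple. A target $T$ is *Sidon* if it is strictly positive and $\log T(y|x)$ is Sidon.

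This condition excludes finitely many proper algebraic subsets, so the Sidon targets form an open set of full measure. If $|\mathbb Y|=2$, they are all the positive targets for which $Y$ depends on $X$. Hamming distortion is Sidon on every alphabet, because $\square d$ is nonzero and sums to zero.

**Definition 3 (Dual pair).** For a real function $d(x,y)$, let $\hat d(\hat x,y)\triangleq\mathbb E[d(X,y)|\hat X=\hat x]$. A positive function $v$ forms a *dual pair* with $d$ if, for some function $z$ and all $\hat x,y$,
$$\mathbb E\,v(\hat X,y)\le1,\qquad \log v(\hat x,y)+\hat d(\hat x,y)=z(\hat x).\tag{1}$$
The *value* of the pair is $F\triangleq\mathbb E\,z(\hat X)$. We also define
$$\bar v(x,y)\triangleq\sum_{\hat x}W(\hat x|x)v(\hat x,y),\quad r_y(x,\hat x)\triangleq\frac{v(\hat x,y)}{\bar v(x,y)},\quad g\triangleq d+\log\bar v,$$
$$\omega_x\triangleq\operatorname{osc}_y g(x,y),\qquad \sigma_x\triangleq\max_{y,\hat x}|\log r_y(x,\hat x)|,$$
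$$\gamma_x^2\triangleq\min_{\text{nontrivial}}\ \sum_{\hat x}W(\hat x|x)\Big(\sqrt{r_{y_1}r_{y_2}}-\sqrt{r_{y_3}r_{y_4}}\Big)^2(x,\hat x).$$

By the optimality conditions of rate-distortion theory [19, Sec. 2.5], for every $d$ there is a PMF $q$ such that
$$v(\hat x,y)=\frac{e^{-\hat d(\hat x,y)}}{\sum_{y'}q(y')e^{-\hat d(\hat x,y')}}\tag{2}$$
forms a dual pair with $d$, of value $F=\min_V\{I(\hat X;Y)+\mathbb E\,d(X,Y)\}$.

## III. Finite Number of Agents

This section gives a converse that does not depend on $L$ and uses it to determine capacity regions. The definitions come first.

**Definition 4 (Coordination capacity region).** The tuple $(R_1,\dots,R_L,T)$ is *achievable* if some sequence of codes of these rates has $\|P_{X^n,Y^n}-p_0T\|_{TV}\to0$ in probability. The region $C_L$ is the closure of the achievable tuples, and $R_L^*(T)$ is the least sum rate in $C_L$ for the target $T$.

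**Definition 5 (Optimality of one agent).** Let $W$ be invertible. *One agent is optimal for $T$* if $T=WV$ for a test channel $V$ and, for every $L\ge1$ and all nonnegative rates,
$$(R_1,\dots,R_L,T)\in C_L\iff \sum_{l=1}^LR_l\ge I(\hat X;Y).\tag{3}$$

Time sharing makes $C_L$ convex. The implication from right to left in (3) therefore follows from [14, Theorem 1], and only the converse is at issue.

**Theorem 1.** *Let $(d,v)$ be a dual pair of value $F$. For any code, with any $L$ and $n$, let $(X,Y)$ be distributed as its mean type. Then*
$$\sum_lR_l+\mathbb E\,d(X,Y)\ge F-\frac18\sum_xp_0(x)\omega_x^2.\tag{4}$$
*Suppose further that for every $x$ we have $\gamma_x>0$ and at least one of*
$$400\,e^{\sigma_x/2}\,\omega_x\le\gamma_x,\tag{5}$$
$$\sigma_x\le1\quad\text{and}\quad K(w_0)\,\omega_x\sigma_x^2\le\gamma_x^2,\tag{6}$$
*where $K(w_0)$ is the constant of Lemma 2. Then*
$$\sum_lR_l+\mathbb E\,d(X,Y)\ge F.\tag{7}$$

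*Proof:* See Appendix A. ∎

**Theorem 2.**

*(a) (Low noise.) Let $\mathcal K$ be a compact set of Sidon targets. There is $c=c(p_0,\mathcal K)>0$ such that, if $\epsilon^2\le cw_0$, then $W$ is invertible and one agent is optimal for every $T\in\mathcal K$.*

*(b) (Low rate.) Let $W$ be invertible and let $q$ be a positive PMF. Let $a$ be a Sidon function with $\sum_yq(y)a(x,y)=0$ and $\sum_xp_0(x)a(x,y)=0$. Then one agent is optimal for*
$$T_s(y|x)=q(y)\big(1+s\,a(x,y)\big)$$
*for all sufficiently small $s>0$.*

*Proof:* See Appendix A. ∎

**Remark 1.** Since $w_0\le\epsilon$, the hypothesis of (a) forces $\epsilon\le c$. It holds for $W=(1-t)I+tW'$ with any fixed positive channel $W'$ and all small $t>0$. The thresholds in (a) and (b) do not depend on $L$, although the agents together determine $X$ as $L\to\infty$.

We next consider the *binary model*. Here $X$ is uniform on $\{\pm1\}$, $W$ is a binary symmetric channel (BSC) with crossover probability $p\in(0,\frac12)$, and $\rho\triangleq1-2p$. Put
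$$\phi(b)\triangleq\tfrac{1+b}2\log(1+b)+\tfrac{1-b}2\log(1-b),$$
$$\psi(b)\triangleq\phi(b/\rho)-\phi(b),\qquad\kappa(b)\triangleq-\log(1-b^2).$$
For $0<b<\rho$ we use the two conditions
$$\psi'(b)\kappa(b)\le\psi(b)\kappa'(b),\tag{B1}$$
$$\psi'(b)\le\tfrac65(\rho^{-2}-1)\,b.\tag{B2}$$

**Theorem 3.** *In the binary model, let $T$ be the BSC with $\mathbb E[XY]=b\in(0,\rho)$. If (B1) or (B2) holds, then one agent is optimal, and for every $L$ the region is*
$$\sum_lR_l\ge\phi(b/\rho).$$
*Condition (B2) holds whenever $b/\rho\le0.48$. If $p<(2-\sqrt2)/4$, then (B1) holds exactly on a nonempty interval $(0,b_p]$, and $b_p\to1$ as $p\to0$.*

*Proof:* See Appendix A. ∎

**Remark 2.** Since $\phi(0.48)>\frac16\log2$, Theorem 3 covers all sum rates up to $1/6$ bit for every $p$. For $p=0.05$ and $b=0.8$ we have $\psi'/\psi\approx4.30$ and $\kappa'/\kappa\approx4.35$, so it covers all sum rates up to $0.69$ bit. For $p=0.01$ and $b=0.96$ the two ratios are approximately $9.44$ and $9.62$, and it covers all sum rates up to $0.91$ bit. A single agent never needs more than one bit.

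## IV. Infinite Number of Agents

In this section the number of agents is unlimited. For targets with $X-\hat X-Y$, taking turns reduces the rate per agent to $I(\hat X;Y)/L$, which tends to zero. We therefore continue to measure the sum rate.

**Definition 6 (Optimal number of agents).** Let $R^*_\infty(T)\triangleq\inf_LR^*_L(T)$. The *optimal number of agents* $L^*(T)$ is the least $L$ that attains this infimum, if there is one.

Under the hypotheses of Theorems 2 and 3, we have $R_\infty^*(T)=I(\hat X;Y)$ and $L^*(T)=1$. The next theorem concerns targets that need not be Sidon. In the binary model, let $T_{k,b}$ be the target in which $Y$ is the sum of $k$ conditionally independent signs, each of conditional mean $bX$.

**Theorem 4.**

*(a) For every strictly positive target $T$ there is $K=K(p_0,T)$ such that, for all sufficiently small $\epsilon$ and with $V=W^{-1}T$,*
$$I(\hat X;Y)-K\epsilon^2\le R^*_\infty(T)\le I(\hat X;Y).$$

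*(b) In the binary model, let $p<(2-\sqrt2)/4$ and $0<b\le b_p$. Then for every $k\ge1$,*
$$R^*_\infty(T_{k,b})=I(X;Y)+k\psi(b),\qquad L^*(T_{k,b})=k.$$

*Proof:* See Appendix A. ∎

**Remark 3.** Fix $k\ge2$ and $b\in(0,1)$. For all small $p$, we have $b\le b_p$ and $W^{-1}T_{k,b}$ is a test channel. One agent can then achieve the target, but it is strictly suboptimal. Hence the suggestion of [14] fails in general, even for the sum rate, and the Sidon hypothesis cannot be removed from Theorem 2(a). It is violated here because the log-likelihood ratios of $T_{k,b}$ form an arithmetic progression.

## V. Imperfect Empirical Coordination

We now relax the coordination requirement, first to a total variation constraint and then to a distortion constraint.

### A. Total variation fidelity

**Definition 7 ($\Delta$-region).** The $\Delta$-region of $T$ is the closure of the rate tuples for which some sequence of codes has $\limsup_n\mathbb E\|P_{X^n,Y^n}-p_0T\|_{TV}\le\Delta$.

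**Theorem 5.** *The following hold for every $L$.*

*(a) Let $\mathcal N\triangleq\{\hat T:\|p_0\hat T-p_0T\|_{TV}\le\Delta\}$ consist of Sidon targets, as it does when $T$ is Sidon and $\Delta$ is small. If $\epsilon^2\le c(p_0,\mathcal N)\,w_0$, the $\Delta$-region is*
$$\sum_lR_l\ge\min_{\hat V:\,W\hat V\in\mathcal N}I(\hat X;\hat Y).$$

*(b) In the binary model, let $T$ be a BSC with crossover probability $t\ge0$. If $b=1-2(t+\Delta)$ lies in $(0,\rho)$ and satisfies (B1) or (B2), the $\Delta$-region is $\sum_lR_l\ge\phi(b/\rho)$.*

*Proof:* See Appendix A. ∎

**Remark 4.** In these cases, the inner bound of [14, Theorem 3] becomes tight once the agents are allowed to take turns.

### B. Distortion fidelity

**Definition 8 (CEO region).** The CEO region at distortion $D$ is the closure of the rate tuples for which some sequence of codes has $\limsup_n\frac1n\sum_i\mathbb E\,d(X_i,Y_i)\le D$. The remote rate-distortion function [1] is
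$$R_{\rm rem}(D)\triangleq\min\{I(\hat X;Y):X-\hat X-Y,\ \mathbb E\,d(X,Y)\le D\}.$$

**Theorem 6.** *Let $d$ be a Sidon distortion measure, for example Hamming distortion. In each of the following cases, the CEO region is*
$$\sum_{l=1}^LR_l\ge R_{\rm rem}(D)\qquad\text{for every }L.$$

*(a) $D\ge D_0>\mathbb E\min_yd(X,y)$ and $\epsilon^2\le cw_0$, for a constant $c=c(p_0,d,D_0)>0$.*

*(b) $W$ is invertible and $R_{\rm rem}$ has a supporting line of slope $-\lambda$ at $D$ with $0\le\lambda\le\lambda_0$, for a constant $\lambda_0(p_0,W,d)>0$. If two letters attain $D_{\max}\triangleq\min_y\mathbb E\,d(X,y)$, this includes an interval of distortions just below $D_{\max}$.*

*(c) The model is binary, $d$ is Hamming distortion, and $b=1-2D\in(0,\rho)$ satisfies (B1) or (B2). In this case $R_{\rm rem}(D)=\phi\big(\frac{1-2D}{1-2p}\big)$.*

*Proof:* See Appendix A. ∎

**Remark 5.** Some restriction on $D$ is necessary in (c). With three agents, majority voting attains the distortion $3p^2-2p^3<p$. The three-agent sum rate is convex, so it is continuous and has finite slopes at $D=p$. It never exceeds $R_{\rm rem}$, whose slope at $D=p$ is $-\infty$. It is therefore strictly smaller than $R_{\rm rem}(D)$ for all $D\ge p$ close to $p$.

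## Appendix A: Proofs of Theorems 1–6

A *one-shot scheme* consists of channels $Q_l(u_l|\hat x_l)$, applied independently by the agents, and a function $Y=f(U)$ of $U=(U_1,\dots,U_L)$. Its *cost* is $C\triangleq\sum_lI(\hat X_l;U_l|X)$. By Lemma 1 (in Appendix B), every code yields a mixture of one-shot schemes, indexed by a variable $S$ independent of $X$, such that $(X,Y)$ has the mean type and
$$\sum_lR_l\ge I(X;Y)+\mathbb E_S\,C.\tag{8}$$
Inequalities between the rates and the mean type that are continuous at a target pass to $C_L$ at that target.

### Proof of Theorem 1

Fix a one-shot scheme and define three laws of $U$:
$$Q_{\hat x}=\prod_lQ_l(\cdot|\hat x),\qquad \bar Q_x=\sum_{\hat x}W(\hat x|x)Q_{\hat x},\qquad P_x=\prod_l\sum_{\hat x}W(\hat x|x)Q_l(\cdot|\hat x).$$
The true law given $X=x$ is $P_x$. The law $\bar Q_x$ would arise if all agents shared one observation. Relative entropy is additive over products, so
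$$C=\sum_{x,\hat x}p_0(x)W(\hat x|x)\,\mathrm{KL}(Q_{\hat x}\|P_x).$$
Put
$$\delta_x=\sum_{\hat x}W(\hat x|x)\Big(\mathrm{KL}(Q_{\hat x}\|P_x)-\mathbb E_{Q_{\hat x}}\log r_{f(U)}(x,\hat x)\Big).$$

By (1), $\mathbb E[\log r_y(X,\hat x)+g(X,y)\,|\,\hat X=\hat x]=z(\hat x)$ for every $y$. We average this over the law of $y=f(U)$ under $Q_{\hat x}$, which does not involve $x$, and then over $\hat x$. This gives the identity
$$C+\mathbb E\,g(X,Y)-F=\sum_xp_0(x)\Big(\delta_x-\mathbb E_{\bar Q_x}g(x,f(U))+\mathbb E_{P_x}g(x,f(U))\Big).\tag{9}$$

Let $\nu_x$ be the total variation between the laws of $f(U)$ under $\bar Q_x$ and $P_x$. The bracket in (9) is at least $\delta_x-\omega_x\nu_x$. Apply Lemma 2 with $w=W(\cdot|x)$ and $r_y=r_y(x,\cdot)$. Its first assertion shows that the bracket is at least $\delta_x-\omega_x\sqrt{\delta_x/2}\ge-\omega_x^2/8$. Its parts (a) and (b) show that the bracket is nonnegative under (5) and (6), respectively.

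Now average over $S$. Since $\sum_xp_0(x)\bar v(x,y)\le1$ for every $y$, nonnegativity of relative entropy gives $I(X;Y)\ge\mathbb E\log\bar v(X,Y)$. Hence (8) implies
$$\sum_lR_l+\mathbb E\,d(X,Y)\ge\mathbb E_SC+\mathbb E\,g(X,Y),$$
and (4) and (7) follow. ∎

### Proof of Theorem 2

For any dual pair, let $\zeta$ be the least oscillation of $\square\log v$ over the nontrivial quadruples. We have
$$\log\frac{r_{y_1}r_{y_2}}{r_{y_3}r_{y_4}}(x,\hat x)=\square\log v(\hat x)-\square\log\bar v(x),$$
and for each $x$ this has modulus at least $\zeta/2$ at some $\hat x$. Therefore
$$\gamma_x\ge\tfrac14e^{-\sigma_x}\zeta\sqrt{w_0}.\tag{10}$$

Suppose that $W$ is invertible and that $V=W^{-1}T$ is positive. Its rows sum to one. Let $q$ be the PMF of $Y$, and set $v(\hat x,y)=V(y|\hat x)/q(y)$, so that $\bar v(x,y)=T(y|x)/q(y)$. The backward channel $p_{X|\hat X}$ is invertible, so there is a unique $d$ with $\hat d=-\log v$. This is a dual pair with $F=0$, and $\mathbb E\,d(X,Y)=-I(\hat X;Y)$ under $p_0T$. Thus (7) is the required converse, and it remains to verify (5) or (6).

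*(a)* For small $\epsilon$, the matrices $W$, $p_{X|\hat X}$ and their inverses are all $I+O(\epsilon)$. Uniformly on $\mathcal K$, it follows that $V=T+O(\epsilon)$ is positive and that $d=-\log\bar v+O(\epsilon)$. Hence $\omega_x=O(\epsilon)$ and $\sigma_x=O(1)$. The Sidon condition and compactness bound $\zeta$ away from zero. By (10), condition (5) holds when $\epsilon^2/w_0$ is small enough.

*(b)* Here $v(\cdot,y)=1+sW^{-1}a(\cdot,y)$. Hence $V$ is positive for small $s$, and $d$, $\omega_x$ and $\sigma_x$ are $O(s)$. Moreover $\square\log v=sW^{-1}\square a+O(s^2)$. The function $W^{-1}\square a$ is nonconstant because $W$ preserves constants. By (10), $\gamma_x$ is at least a positive multiple of $s$, so (6) holds for small $s$. ∎

### Proof of Theorem 3

In a one-shot scheme, let $B_l=\mathbb E[X|U_l]=\rho\,\mathbb E[\hat X_l|U_l]$. Then $|B_l|\le\rho$ and
$$C=\sum_l\big(I(\hat X_l;U_l)-I(X;U_l)\big)=\sum_l\mathbb E\,\psi(B_l).$$
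Put $j(z)=z\operatorname{artanh}z$ and $\alpha=(\rho^{-2}-1)/2$. We have
$$\psi(z)=\sum_{i\ge1}\frac{\rho^{-2i}-1}{2i(2i-1)}z^{2i},\qquad j(z)=\sum_{i\ge1}\frac{z^{2i}}{2i-1},\qquad\kappa(z)=\sum_{i\ge1}\frac{z^{2i}}i.\tag{11}$$
The coefficient ratios $(\rho^{-2i}-1)/(2i)$ and $(2i-1)/i$ increase strictly with $i$. Hence $\psi/j$ and $\kappa/j$ have positive derivatives on $(0,\rho)$, and $\psi\ge\alpha j$.

For any observation $O$ of $X$, with $B=\mathbb E[X|O]$, define
$$\mathsf J(O)=\mathbb E\,j(B),\qquad\mathsf H(O)=\mathbb E\sqrt{1-B^2}.$$
These are one quarter of the symmetrized relative entropy, and the Bhattacharyya coefficient, between the two conditional laws of $O$. Over conditionally independent observations, $\mathsf J$ adds and $\mathsf H$ multiplies. Processing cannot increase $\mathsf J$ or decrease $\mathsf H$.

*Converse under (B1).* Choose $\alpha_1,\alpha_2$ so that $\Psi=\psi-\alpha_1j-\alpha_2\kappa$ and its derivative vanish at $b$. With all functions evaluated at $b$,
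$$\alpha_1=\frac{\psi\kappa'-\psi'\kappa}{j\kappa'-j'\kappa}\ge0,\qquad\alpha_2=\frac{j\psi'-j'\psi}{j\kappa'-j'\kappa}>0.$$
By Lemma 3, $\Psi\ge0$. Jensen's inequality gives $\mathbb E\kappa(B_l)\ge-2\log\mathsf H(U_l)$, so
$$C\ge\alpha_1\mathsf J(U)-2\alpha_2\log\mathsf H(U)+\sum_l\mathbb E\Psi(B_l).$$
Average over $S$, use convexity of $-\log$, and process $(U,S)$ into $Y$. For any alphabet $\mathbb Y$, (8) then gives
$$\sum_lR_l\ge I(X;Y)+\alpha_1\mathsf J(Y)-2\alpha_2\log\mathsf H(Y)+\mathbb E_S\sum_l\mathbb E\Psi(B_l).\tag{12}$$
If $Y$ is a sign and $\mu=\mathbb E[XY]$, then $\mathbb E\,|\mathbb E[X|Y]|\ge|\mu|$. Another use of Jensen's inequality yields
$$\sum_lR_l\ge\phi(\mu)+\alpha_1j(\mu)+\alpha_2\kappa(\mu).\tag{13}$$
At $\mu=b$ the right side is $\phi(b/\rho)$.

*Converse under (B2).* Write $\psi(z)=\alpha\chi(z^2)$. By (11), both $\chi$ and $\chi'$ are convex and $\chi'(0)=1$. Condition (B2) says that $\beta\triangleq\chi'(b^2)$ lies in $[1,\frac65]$. Fix a one-shot scheme, and put $c_l=\mathbb E\psi(B_l)/\alpha$, $c=\sum_lc_l$ and $\mu=\mathbb E[XY]$. We claim that
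$$c\ge\chi(b^2)+2\beta b(\mu-b).\tag{14}$$

For a set $A$ of agents, let $B_A=\mathbb E[X|U_A]$. Since $z^2\le j(z)\le\psi(z)/\alpha$,
$$\mathbb EB_A^2\le\mathsf J(U_A)=\sum_{l\in A}\mathsf J(U_l)\le\sum_{l\in A}c_l.$$
The law of $U$ given $X=\pm1$ has density $(1\pm B_A)(1\pm B_{A^c})$ with respect to the product of the marginals of $U_A$ and $U_{A^c}$. Under that product measure, therefore, $|\mu|\le\mathbb E|B_A+B_{A^c}|$, and Lemma 4 applies.

Suppose first that $\mu^2\le0.9c$. Then $c-2\beta b\mu\ge-0.9\beta^2b^2$. Convexity of $\chi'$ gives $\chi(b^2)\le b^2(1+\beta)/2$. So (14) follows from $0.9\beta^2-1.5\beta+0.5\le0$, which holds on $[1,\frac65]$.

Suppose instead that $\mu^2>0.9c$. If every $c_l$ were at most $2c/3$, the agents could be split into two sets, each with total at least $c/3$. Lemma 4 would then give $\mu^2\le0.9c$. So some agent, say the first, has $c_1>2c/3$. For $A=\{1\}$, the first and third expressions in Lemma 4 are at most $0.9c$. Hence
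$$\mu^2\le\mathbb EB_1^2+0.7(c-c_1).$$
Convexity gives $c_1\ge\chi(b^2)+\beta(\mathbb EB_1^2-b^2)$. Since $0.7\beta\le1$, we obtain $c\ge\chi(b^2)+\beta(\mu^2-b^2)$, which implies (14).

Inequality (14) is affine, so it survives averaging over $S$. With $\mu$ now referring to the mean type, (8) gives
$$\sum_lR_l\ge\phi(\mu)+\psi(b)+\psi'(b)(\mu-b).\tag{15}$$
At $\mu=b$ the right side is again $\phi(b/\rho)$.

*The ranges.* With $a=b/\rho$,
$$\beta=\sum_{i\ge1}\frac{1-\rho^{2i}}{1-\rho^2}\,\frac{a^{2i-2}}{2i-1}\le1+\frac23\,\frac{a^2}{1-a^2},$$
which is at most $6/5$ for $a\le0.48$.

Condition (B1) says that $(\psi/\kappa)'(b)\le0$. By Lemma 3 with $\alpha_1=0$, every critical point of $\psi/\kappa$ is its unique global minimizer. The derivative tends to $+\infty$ at $\rho$, while
$$\frac{\psi(b)}{\kappa(b)}=\alpha\Big(1+\frac{\rho^{-2}-2}6b^2+O(b^4)\Big).$$
If $\rho^2>1/2$, that is, if $p<(2-\sqrt2)/4$, there is thus exactly one critical point $b_p$, and (B1) holds exactly on $(0,b_p]$. As $p\to0$, (11) shows that $\psi/\alpha\to j$ together with its derivative at each fixed $b\in(0,1)$. Since $(j/\kappa)'<0$ on $(0,1)$, it follows that $b_p\to1$. ∎

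### Proof of Theorem 4

*(a)* The estimate $\omega_x=O(\epsilon)$ in the proof of Theorem 2(a) did not use the Sidon condition. Apply (4).

*(b)* Under $T_{k,b}$, the sum $Y$ is a sufficient statistic for $X$ based on the $k$ signs. Hence $\mathsf J(Y)=kj(b)$ and $-2\log\mathsf H(Y)=k\kappa(b)$. By (12), $R_L^*(T_{k,b})\ge I(X;Y)+k\psi(b)$ for every $L$.

For achievability, give $k$ agents BSC test channels of correlation $b/\rho$. Berger–Tung coding [20] lets the decoder recover sequences $U_1^n,\dots,U_k^n$ that are jointly typical with $X^n$ at any sum rate above
$$I(\hat X_1,\dots,\hat X_k;U_1,\dots,U_k)=I(X;Y)+k\psi(b).$$
The decoder outputs their sum.

Finally, let $L<k$ and choose $b'\in(b,\rho)$ with $Lj(b')<kj(b)$. By Lemma 3, $\Psi$ is bounded away from zero on $[b',\rho]$. So $j\le j(b')+K\Psi$ on $[-\rho,\rho]$ for some finite $K>0$, and
$$\mathsf J(Y)\le\mathbb E_S\sum_l\mathbb Ej(B_l)\le Lj(b')+K\,\mathbb E_S\sum_l\mathbb E\Psi(B_l).$$
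Substituting in (12) shows that $R^*_L(T_{k,b})$ exceeds $I(X;Y)+k\psi(b)$ by at least $(kj(b)-Lj(b'))/K>0$. ∎

### Proof of Theorem 5

For achievability, coordinate perfectly to the minimizing target in (a), and to the BSC with crossover probability $t+\Delta$ in (b).

For the converse, convexity of total variation shows that any limit point $p_0\hat T$ of the mean types is within $\Delta$ of $p_0T$. Repeating a code over many blocks achieves its mean type, and $C_L$ is closed. Hence $(R_1,\dots,R_L,\hat T)\in C_L$. Part (a) follows from Theorem 2(a) with $\mathcal K=\mathcal N$. In part (b), $\hat T$ has $\mu\ge b$, and the right sides of (13) and (15) increase for $\mu\ge0$. ∎

### Proof of Theorem 6

Achievability follows from remote source coding and time sharing. Part (c) follows from (13) and (15), since Hamming distortion at most $D$ means $\mu\ge1-2D$.

For (a) and (b), let $-\lambda$ be a supporting slope of $R_{\rm rem}$ at $D$. If $\lambda=0$, then $R_{\rm rem}(D)=0$ and there is nothing to prove. Otherwise use the dual pair (2) for $\lambda d$. Its value is $R_{\rm rem}(D)+\lambda D$, so (7) is the required converse. This pair satisfies
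$$|\log v|=O(\lambda),\qquad\sigma_x=O(\lambda),\qquad\square\log v=-\lambda\,\square\hat d.\tag{16}$$

*(a)* Fix $D_1$ with $\mathbb E\min_yd(X,y)<D_1<D_0$. For small $\epsilon$ we have $R_{\rm rem}(D_1)\le\log|\mathbb X|$, so $\lambda\le\log|\mathbb X|/(D_0-D_1)$. On this bounded range,
$$\hat d=d+O(\epsilon),\qquad\log\bar v=\log v+O(\lambda\epsilon).$$
Therefore $g(x,y)=z(x)+O(\lambda\epsilon)$, and $\omega_x=O(\lambda\epsilon)$. Since $d$ is Sidon, (10) and (16) bound $\gamma_x$ below by a positive multiple of $\lambda\sqrt{w_0}$. Thus (5) holds when $\epsilon^2/w_0$ is small enough.

*(b)* The backward channel is invertible and preserves constants, so $\hat d$ is Sidon. Hence $\gamma_x$ is at least a positive multiple of $\lambda$ for small $\lambda$, while $\omega_x$ and $\sigma_x$ are $O(\lambda)$. Thus (6) holds for $\lambda\le\lambda_0$.

Suppose that $y_1\ne y_2$ both attain $D_{\max}$. Then $h=\hat d(\cdot,y_1)-\hat d(\cdot,y_2)$ is nonzero and has mean zero. The test channel on $\{y_1,y_2\}$ with $V(y_1|\hat x)=\frac12-sh(\hat x)$ has distortion $D_{\max}-s\,\mathbb Eh^2$ and rate $O(s^2)$. By convexity, the slopes of $R_{\rm rem}$ tend to zero as $D\uparrow D_{\max}$. ∎

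## Appendix B: Auxiliary Lemmas

The first lemma is the known sum-rate bound. We include its proof for completeness.

**Lemma 1 ([2], [7]).** *Every code yields a mixture of one-shot schemes, indexed by a variable $S$ independent of $X$, that produces its mean type and satisfies (8).*

*Proof:* The messages are conditionally independent given $X^n$, and so are the symbols $\hat X_{l,i}$. Hence
$$n\sum_lR_l\ge I(X^n;M_1,\dots,M_L)+\sum_lH(M_l|X^n)\ge\sum_iI(X_i;Y_i)+\sum_{l,i}I(\hat X_{l,i};M_l|X^n).$$
Let $J$ be a uniform time index. Put $S=(J,(X_i)_{i\ne J})$, $U_l=M_l$ and $(X,\hat X_l,Y)=(X_J,\hat X_{l,J},Y_J)$. Given $S$, the observations at times other than $J$ are independent across agents and independent of the variables at time $J$. They supply the randomness of the channels $Q_l$. Finally, $\frac1n\sum_iI(X_i;Y_i)\ge I(X;Y)$, because $X$ is independent of $J$. ∎

**Lemma 2 (A linear Pinsker inequality).** *Let $w(\theta)\ge w_0>0$ be a PMF, let $Q_l(\cdot|\theta)$ be finite channels, and let $f$ take values in $\mathbb Y$. Let $r_y(\theta)>0$ satisfy $\sum_\theta w(\theta)r_y(\theta)=1$ for each $y$. Put*
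$$Q_\theta=\prod_lQ_l(\cdot|\theta),\qquad\bar Q=\sum_\theta w(\theta)Q_\theta,\qquad P=\prod_l\sum_\theta w(\theta)Q_l(\cdot|\theta),$$
$$\delta=\sum_\theta w(\theta)\,\mathbb E_{Q_\theta}\log\frac{Q_\theta(U)}{P(U)\,r_{f(U)}(\theta)}.$$
*Let $\nu$ be the total variation between the laws of $f(U)$ under $\bar Q$ and $P$. Define $\sigma$ and $\gamma$ from $w$ and $r$ as in Definition 3. Then $\nu\le\sqrt{\delta/2}$. If $\gamma>0$, then also:*

*(a) $\nu\le400\,e^{\sigma/2}\delta/\gamma$.*

*(b) If $\sigma\le1$, then $\nu\le K(w_0)\,\sigma^2\delta/\gamma^2$, for a constant that depends only on $w_0$.*

*Proof:* Expectations are under $P$ unless marked otherwise, and $\|\cdot\|$ is the norm of $L^2(w)$. Put $\Lambda=e^\sigma$ and
$$Z_\theta(u)=\frac{Q_\theta(u)}{P(u)}=\prod_lZ_{l,\theta}(u_l),\qquad\xi_\theta(u)=\sqrt{Z_\theta(u)}-\sqrt{r_{f(u)}(\theta)}.$$
The number $\delta$ is the relative entropy between the PMFs $w(\theta)Q_\theta(u)$ and $w(\theta)r_{f(u)}(\theta)P(u)$, whose $U$-marginals are $\bar Q$ and $P$. Data processing and the Hellinger lower bound on relative entropy give
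$$\tau\triangleq\mathrm{KL}(\bar Q\|P)\le\delta,\qquad\mathbb E\|\xi(U)\|^2\le\delta.\tag{17}$$
Pinsker's inequality gives $\nu\le\sqrt{\delta/2}$.

*Step 1: rectangles.* Call $u$ *bad* if $\|\xi(u)\|\ge\gamma/(6\sqrt\Lambda)$. By (17),
$$\eta\triangleq P(\text{bad})\le36\Lambda\delta/\gamma^2.\tag{18}$$
Split the agents into $A$ and $A^c$. Consider four points $u^{ij}=(a_i,b_j)$, $i,j\in\{0,1\}$, where $a_i$ lists the coordinates in $A$ and $b_j$ the others. Put $y_{ij}=f(u^{ij})$. The product form gives $Z_\theta(u^{00})Z_\theta(u^{11})=Z_\theta(u^{01})Z_\theta(u^{10})$. Consequently, for each $\theta$,
$$\big|\sqrt{r_{y_{00}}r_{y_{11}}}-\sqrt{r_{y_{01}}r_{y_{10}}}\big|\le\tfrac32\sqrt\Lambda\sum_{i,j}|\xi_\theta(u^{ij})|.$$
Indeed, if all four $|\xi_\theta|$ are at most $\sqrt\Lambda$, this follows by expanding the two products of square roots. Otherwise it holds because the left side is at most $\Lambda$.

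If no corner is bad, the left side has norm less than $\gamma$, so the quadruple is trivial. This means that
$$\text{the array }(y_{ij})\text{ has constant rows or constant columns.}\tag{19}$$

*Step 2: interactions are small.* Let $G$ be the indicator of an event determined by $f(U)$ with $\mathbb E_{\bar Q}G-\mathbb EG=\nu$. Put
$$G_l=\mathbb E[G|U_l]-\mathbb EG,\qquad h=G-\mathbb EG-\sum_lG_l.$$
The laws $\bar Q$ and $P$ have the same one-agent marginals, so $\nu=\mathbb E_{\bar Q}h$.

Draw $a_0,a_1,b_0,b_1$ independently from the marginals of $P$. In terms of the orthogonal Hoeffding decomposition $G=\sum_IG_I$ over sets $I$ of agents,
$$\mathbb E\big(G(u^{00})-G(u^{01})-G(u^{10})+G(u^{11})\big)^2=4\sum_{I\text{ meets }A\text{ and }A^c}\mathbb EG_I^2.$$
The expression being squared has modulus at most $2$, and by (19) it vanishes unless a corner is bad. So the left side is at most $16\eta$. A uniformly random $A$ splits each $I$ with $|I|\ge2$ with probability at least $1/2$. Hence
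$$\mathbb Eh^2\le8\eta.\tag{20}$$

*Step 3: change of measure.* Let $N=-\sum_lG_l$, so that $|h-N|\le1$. The summands are independent, centered and bounded by $1$, and their total variance is at most $1/4$.

Let $E$ be the event that some partial sum of $N$ exceeds $3$. The first such partial sum is at most $4$. Conditionally on the history up to that point, the remaining sum $N'$ satisfies
$$\mathbb Ee^{N'}\le e^{(e-2)/4}<1.2,\qquad P(N'\ge-1)\ge\tfrac34.$$
Here we used $e^x\le1+x+(e-2)x^2$ for $|x|\le1$, and Chebyshev's inequality. On $E\cap\{N'\ge-1\}$ we have $h>1$, so $P(E)\le\frac43\mathbb Eh^2$.

Outside $E$ we have $h\le4$. On $\{N>3\}\subseteq E$ we have $0<h\le5+N'$, and $h^2e^{h/4}\le e^h$. Splitting according to whether $N\le3$, and writing $h_+=\max(h,0)$, we get
$$\mathbb E[h^2e^{h_+/4}]\le e\,\mathbb Eh^2+1.2\,e^5P(E)\le250\,\mathbb Eh^2.$$
Now use $e^x\le1+x+\frac12x^2e^{x_+}$, $\mathbb Eh=0$ and (20). For $0<t\le\frac14$ they give $\log\mathbb Ee^{th}\le1000\,t^2\eta$. By the Donsker–Varadhan inequality,
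$$\nu\le\frac\tau t+1000\,t\eta,\qquad0<t\le\tfrac14.\tag{21}$$
Since $\gamma^2\le2\Lambda$, we may take $t=\gamma/(200\sqrt\Lambda)$. With (17) and (18), this proves (a).

*Step 4: a better bound on $\tau$.* Assume $\sigma\le1$, and let $K$ denote constants that depend only on $w_0$. We have $\gamma\le3\sigma$, so (b) is trivial if $\delta>1$. Assume $\delta\le1$. Then
$$\sum_\theta w(\theta)\,\mathrm{KL}(Q_\theta\|P)\le\delta+\sigma\le2.$$

Let $m_{l,\theta}=\operatorname{Var}\sqrt{Z_{l,\theta}}$, $m_l=\sum_\theta w(\theta)m_{l,\theta}$ and $m_A=\sum_{l\in A}m_l$. The Hellinger bound gives $\sum_lm_{l,\theta}\le2/w_0$. Since $Z_{l,\theta}\le1/w_0$, we also have $s_{l,\theta}\triangleq\operatorname{Var}Z_{l,\theta}\le4m_{l,\theta}/w_0$.

Expand $Z_\theta=\prod_l(1+(Z_{l,\theta}-1))$. The first-order terms vanish when averaged over $\theta$. Bounding relative entropy by the $\chi^2$-divergence, and using Jensen's inequality and orthogonality, we obtain
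$$\tau\le\sum_\theta w(\theta)\sum_{|I|\ge2}\prod_{l\in I}s_{l,\theta}\le K\sum_{l<l'}m_lm_{l'}\le2K\,m_Am_{A^c}\tag{22}$$
for some $A$. The last step follows by averaging over a uniformly random $A$.

Let $U'$ be obtained from $U$ by resampling the coordinates in $A$, and let $\pi_A=\Pr(f(U)\ne f(U'))$. Since $\sum_lm_{l,\theta}$ is bounded,
$$\mathbb E\big\|\sqrt{Z(U)}-\sqrt{Z(U')}\big\|^2=2\sum_\theta w(\theta)\Big(1-\prod_{l\in A}(1-m_{l,\theta})\Big)\ge\frac{m_A}K.$$
By (17) and $\|\sqrt{r_y}-\sqrt{r_{y'}}\|\le2\sigma$, the left side is at most $6\delta+12\sigma^2\pi_A$. Thus $m_A\le K(\delta+\sigma^2\pi_A)$, and likewise for $A^c$.

We claim that $\pi_A\pi_{A^c}\le9\eta$. Draw $a_1,a_2,a_3,b_1,b_2,b_3$ independently. The events
$$f(a_1,b_3)\ne f(a_2,b_3),\qquad f(a_3,b_1)\ne f(a_3,b_2)$$
are independent, with probabilities $\pi_A$ and $\pi_{A^c}$. Suppose that both occur and that none of the nine points is bad. By (19), the first event forces $f(a_1,b_1)=f(a_1,b_3)=f(a_1,b_2)$. The second forces $f(a_1,b_1)=f(a_3,b_1)\ne f(a_3,b_2)=f(a_1,b_2)$. This contradiction proves the claim.

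Substituting in (22) gives
$$\tau\le K(\delta^2+\sigma^2\delta+\sigma^4\eta).$$
Optimizing over $t$ in (21) gives $\nu\le K(\sqrt{\tau\eta}+\tau)$. Since $\eta\le\min\{1,K\delta/\gamma^2\}$ and $\tau\le\delta$,
$$\nu\le K\delta\Big(1+\frac\sigma\gamma+\frac{\sigma^2}{\gamma^2}\Big).$$
Part (b) follows because $\sigma/\gamma\ge1/3$. ∎

**Lemma 3.** *Let $\alpha_1,\alpha_2$ be real. If $\Psi=\psi-\alpha_1j-\alpha_2\kappa$ satisfies $\Psi(b)=\Psi'(b)=0$ for some $b\in(0,\rho)$, then $\Psi>0$ on $(0,\rho]\setminus\{b\}$.*

*Proof:* By (11), the coefficient of $z^{2i}$ in $\Psi$ has the sign of
$$\rho^{-2i}-1-2i\alpha_1-2(2i-1)\alpha_2.$$
This sequence is strictly convex and eventually positive, so it has at most two sign changes. By Descartes' rule for power series [21, Part V, Ch. 1], the number of zeros in $(0,\rho)$, counted with multiplicity, is at most the number of sign changes.

Thus $b$ is exactly a double zero, there is no other zero, and there are exactly two sign changes. The first nonzero coefficient is therefore positive, and $\Psi>0$ on $(0,\rho)\setminus\{b\}$. Finally, $\Psi'(z)\to+\infty$ as $z\uparrow\rho$, so $\Psi(\rho)>0$. ∎

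**Lemma 4.** *If $B_1,B_2$ are independent, centered and finite-valued, with variances $s_1,s_2$, then*
$$(\mathbb E|B_1+B_2|)^2\le\max\{0.9(s_1+s_2),\ s_1+0.7s_2,\ 0.7s_1+s_2\}.$$

*Proof:* Let $f\in\{\pm1\}$ be the sign of $B_1+B_2$, and let $\Gamma_i=\operatorname{Var}\mathbb E[f|B_i]$. Then
$$\mathbb E|B_1+B_2|\le\sqrt{\Gamma_1s_1}+\sqrt{\Gamma_2s_2}.\tag{23}$$
By symmetry assume $\Gamma_1\ge\Gamma_2$. Put $a=\mathbb E[f|B_1]$, $m=\mathbb Ea$ and $N=1-\Gamma_1$.

The variance $\Gamma_2$ is the expected covariance, over $B_2$, of the values of $f$ at two independent copies of $B_1$. Two signs with means $a,a'$ have covariance at most $\sqrt{(1-a^2)(1-a'^2)}$. Their covariance is also at most $1-|a-a'|-aa'$, which equals $(1-|a|)(1-|a'|)$ when $aa'\le0$.

Let $\mathbf 1_+$ and $\mathbf 1_-$ indicate $a\ge0$ and $a<0$, and put
$$q_\pm=\mathbb E\mathbf 1_\pm,\qquad u_\pm=\mathbb E[(1-a^2)\mathbf 1_\pm],\qquad M_\pm=\mathbb E[(1-|a|)\mathbf 1_\pm]\le u_\pm.$$
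Use the first covariance bound and Cauchy–Schwarz within each of the two groups, and the second bound across them. This gives
$$\Gamma_2\le q_+u_++q_-u_-+2M_+M_-.$$

Let $u=u_++u_-=N-m^2$ and $t=u_+-u_-$. Exchanging the two signs if necessary, assume $t\ge0$. Since $q_+-q_-=m+M_+-M_-$,
$$2\Gamma_2\le u+mt+t(M_+-M_-)+4M_+M_-.$$
The right side increases in $M_+$. At $M_+=u_+$ it also increases in $M_-$. Setting $M_\pm=u_\pm$ yields $2\Gamma_2\le u(1+u+|m|)$. Substituting $u=N-m^2$ and using $m^4\le|m|^3$,
$$\Gamma_2\le\frac{N(1+N)+N|m|-(1+2N)m^2}2\le\frac{N(1+N)}2+\frac{N^2}{8(1+2N)}.$$

There are three cases.

- If $N\le1/3$, then $\Gamma_2\le(\frac23+\frac1{40})N\le0.7N$. Hence $\Gamma_1+\Gamma_2/0.7\le1$.
- If $1/3\le N\le0.55$, then $\Gamma_1+\Gamma_2\le1-\frac N2+\frac{23}{40}N^2$. This convex function is below $0.9$ at both endpoints.
- If $N\ge0.55$, then $\Gamma_1+\Gamma_2\le2\Gamma_1\le0.9$.

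By Cauchy–Schwarz, the square of (23) is at most $s_1+0.7s_2$ in the first case and at most $0.9(s_1+s_2)$ in the other two. ∎

## References

[1] R. L. Dobrushin and B. S. Tsybakov, "Information transmission with additional noise," *IRE Trans. Inf. Theory*, 1962.

[2] T. Berger, Z. Zhang, and H. Viswanathan, "The CEO problem," *IEEE Trans. Inf. Theory*, 1996.

[3] Y. Oohama, "Rate-distortion theory for Gaussian multiterminal source coding systems with several side informations at the decoder," *IEEE Trans. Inf. Theory*, 2005.

[4] V. Prabhakaran, D. Tse, and K. Ramchandran, "Rate region of the quadratic Gaussian CEO problem," *Proc. ISIT*, 2004.

[5] D. Seo, S. H. Lim, and Y. Kim, "A context-aware CEO problem," arXiv:2310.02537.

[6] S. I. Gel'fand and M. S. Pinsker, "Coding of sources on the basis of observations with incomplete information," *Probl. Inf. Transm.*, 1979.

[7] A. B. Wagner and V. Anantharam, "An improved outer bound for multiterminal source coding," *IEEE Trans. Inf. Theory*, 2008.

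[8] T. A. Courtade and T. Weissman, "Multiterminal source coding under logarithmic loss," *IEEE Trans. Inf. Theory*, 2014.

[9] X. He, X. Zhou, P. Komulainen, M. Juntti, and T. Matsumoto, "A lower bound analysis of Hamming distortion for a binary CEO problem with joint source-channel coding," *IEEE Trans. Commun.*, 2016.

[10] J. Chen, H. Sun, and Y. Xu, "Rate region of two-terminal source coding at low distortions," arXiv:2612.09050.

[11] J. Chen, H. Sun, and Y. Xu, "Sum-rate of two-terminal source coding with doubly symmetric binary sources and equal Hamming distortion," arXiv:2612.36420.

[12] P. Cuff, H. Permuter, and T. M. Cover, "Coordination capacity," *IEEE Trans. Inf. Theory*, 2010.

[13] M. Mylonakis, P. A. Stavrou, and M. Skoglund, "Empirical coordination subject to a fidelity criterion," *Proc. ITW*, 2019.

[14] M. Mylonakis, P. A. Stavrou, and M. Skoglund, "Remote empirical coordination," arXiv:2004.08601.

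[15] E. Friedgut, G. Kalai, and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, 2002.

[16] J. Jendrej, K. Oleszkiewicz, and J. O. Wojtaszczyk, "On some extensions of the FKN theorem," *Theory of Computing*, 2015.

[17] I. Dinur and K. Golubev, "Direct sum testing: The general case," *Proc. APPROX/RANDOM*, 2019.

[18] X. Mu, L. Pomatto, P. Strack, and O. Tamuz, "From Blackwell dominance in large samples to Rényi divergences and back again," *Econometrica*, 2021.

[19] T. Berger, *Rate Distortion Theory*. Prentice-Hall, 1971.

[20] T. Berger, "Multiterminal source coding," in *The Information Theory Approach to Communications*, Springer, 1978; S.-Y. Tung, Ph.D. thesis, Cornell University, 1978. For many encoders, see T. S. Han and K. Kobayashi, "A unified achievable rate region for a general class of multiterminal source coding systems," *IEEE Trans. Inf. Theory*, 1980.

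[21] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*. Springer, 1976.
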